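\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The sample size of marginal correction]{Marginal correction: the optimal sample size in every degree}
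\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The private sampling method of Boedihardjo, Strohmer and Vershynin reweights a random sample from the cube $\{-1,1\}^p$ so that its marginals up to dimension $d$ become exactly right. They showed that on the order of $e^{2d}N$ points suffice, where $N=\binom{p}{\le d}$. We determine how far this bound can be improved, for all $1\le d\le p$. For densities within a constant factor of uniform, correcting weights in $[1-\delta,1+\delta]$ exist with probability $0.99$ once the sample size is a large constant multiple of
$$
\delta^{-2}N\Big(1+\frac{(2d-p)_+^2}{p}\Big).
$$
For the uniform density, $\delta\le 1/10$ and $N\ge100$, we prove a lower bound of the same order. Thus a sample of linear size is enough precisely when $d\le p/2+O(\sqrt p)$. The proof also shows that $O(\delta^{-2}N)$ independent uniform points preserve the $L^1$ norm, up to a factor $1\pm\delta$, on the span of any $N$ Walsh functions with additive energy at most $N^3/\log^9(eN)$. The main tools are iterated truncation, a Poincar\'e inequality for empirical processes, and flat reproducing kernels.
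\end{abstract}

\maketitle

\section{Introduction}

A synthetic dataset is useful to the extent that it reproduces the statistics of the data it replaces. For tabular data, the statistics of choice are the marginals: the frequencies with which a few specified attributes take specified values. One way to reproduce them is to draw candidate records without looking at the data, and then to adjust the weights of these records until all marginals agree.

This is the basis of the \emph{private sampling} method of Boedihardjo, Strohmer and Vershynin \cite{BSV}. Suppose each record has $p$ binary attributes. The marginals up to dimension $d$ impose $N=\binom{p}{\le d}$ independent linear constraints. The \emph{marginal correction} theorem of \cite{BSV} says that a sample of size $m\gg e^{2d}N$ from a regular density can be made to satisfy all of them exactly, by weights that are all close to $1$.

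The factor $N$ is what one expects from counting equations. The factor $e^{2d}$ enters through hypercontractivity, and it is less clear whether it reflects a real obstruction. Some extra factor is certainly needed when $d=p$, since then the sample must visit every point of the cube. This leads to the question:

\medskip
\centerline{\em How many random points does exact marginal correction require?}
\medskip

We answer it up to a constant factor, simultaneously for all $d$ and $p$. The optimal replacement for $e^{2d}$ is
\begin{equation}\label{eq:ell}
\ell=\ell(p,d)\coloneqq 1+\frac{(2d-p)_+^2}{p}.
\end{equation}
So no extra factor is needed for any $d\le p/2$. Past the middle degree a factor appears, grows quadratically on the scale $\sqrt p$, and reaches the order $\log N$ when $d-p/2$ is proportional to $p$. We prove both the lower bound and the upper bound, with the optimal dependence on the size of the correction.

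\section{Exact reweighting and sampling discretization}

A reweighted sample with exact marginals is a positive quadrature rule for polynomials of degree at most $d$. It is well known that such rules can be obtained by duality from \emph{discretization} inequalities, which compare the $L^1$ norm of a polynomial with its average modulus on the sample. See Mhaskar, Narcowich and Ward \cite{MNW} and, for random nodes in general spaces, Neumayer, Sch\"afer and Ullrich \cite{NSU}.

For independent points, we know of two kinds of bounds. Those based on hypercontractivity \cite{BSV,HOL} lose a factor exponential in $d$. Those based on the embedding theory of subspaces of $L^1$, due to Talagrand \cite{Tal} and Cohen and Peng \cite{CP}, lose a factor $\log N$. The latter apply to uniform sampling on the cube because a translation invariant space has constant Lewis weights. Together they give the sample size
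$$
N\cdot\min(e^{2d},\log N),
$$
which is linear in $N$ only for bounded $d$. The logarithm cannot be removed for general spaces of Walsh functions, as the case $d=p$ shows.

Discretizations of linear size do exist if the points may be \emph{chosen} to suit the space. This was proved recently by Reis and Rothvoss \cite{RR}; see \cite{Equal} for equal weights. In marginal correction the points are a given independent sample, so these results do not apply.

Another line of work asks when the values on a random set determine a low-degree polynomial, or are free of linear relations. It includes the results on Reed--Muller codes under erasures \cite{ASW,KKMPSU} and on random Boolean tensors \cite{Luh}. These are statements about rank, and they do not control the signs or the sizes of the weights. Sampling thresholds in $L^2$ for subspaces of low-degree polynomials are studied by Weinberger \cite{Wei}.

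\section{Main result}

Throughout, $1\le d\le p$ and $\ell$ is given by \eqref{eq:ell}. Unless another space of functions is specified, $N=\binom{p}{\le d}$. A density (probability mass function) $f$ on $\{-1,1\}^p$ is \emph{$\Delta$-regular} if $\Delta^{-1}\le 2^pf\le\Delta$ pointwise. The letters $C,c$ denote positive absolute constants, and $C_\Delta$ depends only on $\Delta$. None of them depends on $d$ or $p$.

Our first result is the sharp form of \cite[Theorem~3.6]{BSV}.

\begin{theorem}[Marginal correction]\label{thm:one}
Let $s_1,\dots,s_m$ be drawn independently from a $\Delta$-regular density $f$, and let $\delta,\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] If $m\ge C_\Delta\,\delta^{-2}N(\ell+\log(1/\gamma))$, then with probability at least $1-\gamma$ there are $u_1,\dots,u_m\in[-\delta,\delta]$ such that
$$
\frac1m\sum_{i=1}^m(1+u_i)\one_{s_i}
$$
is a density whose marginals up to dimension $d$ equal those of $f$.
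\item[(b)] Suppose that $f$ is uniform, $N\ge100$ and $\delta\le1/10$. If $1\le m\le c\,\delta^{-2}N\ell$, then with probability at least $1/2$ no such $u_1,\dots,u_m$ exist.
\end{enumerate}
\end{theorem}

Private sampling uses a two-sample version \cite[Theorem~3.1]{BSV}, in which the target is a dataset $X$. Here the lower bound holds even if the weights are unrestricted.

\begin{theorem}[Matching marginals]\label{thm:two}
Let $X=(x_1,\dots,x_n)$ and $S=(s_1,\dots,s_m)$ be independent i.i.d.\ samples from $\Delta$-regular densities $f$ and $g$, and let $\delta,\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\min(m,n)\ge C_\Delta\,\delta^{-2}N(\ell+\log(1/\gamma))$, then with probability at least $1-\gamma$ there are $u_1,\dots,u_m\in[-\delta,\delta]$ such that
$$
\frac1m\sum_{i=1}^m(1+u_i)\frac{f(s_i)}{g(s_i)}\one_{s_i}
$$
is a density whose marginals up to dimension $d$ equal those of $X$.
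\item[(b)] Suppose that $f$ and $g$ are uniform and $n\ge N$. If $1\le m\le cN\ell$, then with probability at least $1/2$ no real function supported on $S$ has the same marginals up to dimension $d$ as $X$.
\end{enumerate}
\end{theorem}

\begin{remark}
By standard binomial estimates, $N\ell$ has the order of the expected number of uniform draws needed to see $N$ \emph{distinct} points. So the count of equations gives the right answer in every degree, provided that repeated points are counted once.
\end{remark}

\begin{remark}
Our weights are attached to the draws, so a point drawn several times may be corrected in proportion to its multiplicity. We assume two-sided regularity, as in \cite[Theorems~3.1 and~3.6]{BSV}. We do not treat the unbounded densities allowed in \cite[Section~8]{BSV}, and we do not claim that the condition on $n$ in Theorem~\ref{thm:two} is necessary.
\end{remark}

\subsection{Difficulties and their resolution}

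After symmetrization, the sampling error becomes a random polynomial $Z$ of degree at most $d$, with $L^2$ norm of order $\sqrt{N/m}$. We need a function that has the same low-degree part as $Z$ and is \emph{uniformly} small.

The argument of \cite{BSV} uses only the $L^2$ norm of the error, and any such argument must lose an exponential factor. Indeed, let $U$ be a subcube of codimension $d$. The polynomial $2^{d/2}\one_U$ has unit $L^2$ norm, yet every function with this low-degree part has average $2^{d/2}$ on $U$.

We start from the iteration of Lyubarskii and Vershynin \cite{LV}: truncate the function, project what was cut off, and repeat. Their analysis requires an uncertainty principle, namely that no polynomial concentrates on the set where truncation occurs. Subcubes show that this fails for general small sets. We replace it with a weaker statement, that the polynomials which do concentrate there account for \emph{few dimensions}. This is enough to make the Jacobian of the iteration contract in the Hilbert--Schmidt norm, and a Poincar\'e inequality turns a small Jacobian into a small remainder.

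The same Poincar\'e inequality shows that the truncation set is evenly spread, which is what bounds the number of bad dimensions. For this second use, the inequality has to cover the randomness of the sample points as well as that of the signs. We achieve this by symmetrizing with exponential multipliers.

\subsection{Further remarks}

The method is not tied to low-degree polynomials. The \emph{additive energy} of a family $\Lambda$ of subsets of $[p]$ is the number of quadruples in $\Lambda^4$ with $J_1\triangle J_2=J_3\triangle J_4$. It is at most $|\Lambda|^3$, with equality for subgroups. A polylogarithmic saving over this trivial bound already removes all logarithmic oversampling. (See Section~\ref{s:fourier} for the notation.)

\begin{theorem}[Small energy]\label{thm:energy}
Let $W$ be spanned by $N$ Walsh functions whose index sets have additive energy at most $N^3/\log^9(eN)$. Let $\delta,\gamma\in(0,1)$, and let $s_1,\dots,s_m$ be independent uniform points with $m\ge C\delta^{-2}N\log(2/\gamma)$. Then, with probability at least $1-\gamma$,
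$$
(1-\delta)\norm{F}_1\le\frac1m\sum_{i=1}^m|F(s_i)|\le(1+\delta)\norm{F}_1\qquad\text{for all }F\in W.
$$
\end{theorem}

The exponent $9$ cannot be replaced by any number below $3$; see Remark~\ref{rem:energy}.

Finally, the algorithm of \cite{BSV} forms the $m\times N$ matrix $M=(w_J(s_i))_{i\le m,\,|J|\le d}$ from a uniform sample $S$. It proceeds only if $S$ is \emph{well conditioned}, meaning that $|Ma|\ge\sqrt m\,|a|/(2e^d)$ for all $a\in\R^N$, in the Euclidean norm.

\begin{corollary}[Size of the reduced space]\label{cor:alg}
If $m\ge CN(\ell+\log(1/\gamma))$, then $S$ is well conditioned with probability at least $1-\gamma$. If $1\le m\le cN\ell$, then it is well conditioned with probability at most $1/2$.
\end{corollary}

\section{Fourier analysis}\label{s:fourier}

Inner products and the norms $\norm{\cdot}_q$ of functions refer to the uniform probability measure on the cube. The Walsh functions $w_J(x)=\prod_{j\in J}x(j)$ form an orthonormal basis, and $\hat F_J=\ip{F}{w_J}$. The span of those with $|J|\le d$ is $W^{\le d}$, and its orthogonal complement is $W^{>d}$. Two functions have the same marginals up to dimension $d$ if and only if their difference lies in $W^{>d}$.

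In Sections~\ref{s:fourier}--\ref{s:trunc}, $W$ is the span of an arbitrary family $(w_J)_{J\in\Lambda}$ of $N$ Walsh functions, and $P$ is the orthogonal projection onto $W$. The functions $K_x=\sum_{J\in\Lambda}w_J(x)w_J$ satisfy $\ip{K_x}{F}=F(x)$ for $F\in W$, and
\begin{equation}\label{eq:kernel}
\norm{K_x}_2^2=\norm{K_x}_\infty=N,\qquad 2^{-p}\sum_xK_x\otimes K_x=I\quad\text{on }W.
\end{equation}
In particular,
\begin{equation}\label{eq:nik}
\norm{F}_\infty\le\sqrt N\norm{F}_2\quad\text{and}\quad\norm{F}_\infty\le N\norm{F}_1\qquad\text{for }F\in W.
\end{equation}
For a function $\phi$ with values in $[0,1]$, define $T_\phi:W\to W$ by $T_\phi F=P(\phi F)$. Then $0\preceq T_\phi\preceq I$ and $\tr T_\phi=N\norm{\phi}_1$.

\subsection{Flat kernels}

Convolution is given by $(R*F)(x)=2^{-p}\sum_yR(xy)F(y)$, where $xy$ is the coordinatewise product. It multiplies $\hat F_J$ by $\hat R_J$.

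\begin{definition}[Flat kernel]
Let $A\ge1$. A real function $R$ on the cube is an \emph{$A$-flat kernel} for $W$ if $\hat R_J=1$ for all $J\in\Lambda$ and
$$
\max_J|\hat R_J|\le A,\qquad\norm{R}_2^2\le AN,\qquad\norm{R}_4^4\le\frac{N^3}{A^6\log^9(eAN)}.
$$
\end{definition}

For $R=\sum_{J\in\Lambda}w_J$, the number $\norm{R}_4^4$ is the additive energy of $\Lambda$. So the spaces in Theorem~\ref{thm:energy} have a $1$-flat kernel.

The next lemma counts concentrated functions by a Hilbert--Schmidt norm, as in classical uncertainty principles \cite{DS}.

\begin{lemma}[Counting concentrated functions]\label{lem:count}
Let $R$ be an $A$-flat kernel for $W$, and let $\phi$ take values in $[0,1]$. Then $T_{1-\phi}$ has at most $4\ip{\phi}{R^2*\phi}$ eigenvalues in $[0,1/(6A)]$, counted with multiplicity.
\end{lemma}

\begin{proof}
Let $F$ be a unit eigenvector with such an eigenvalue, and put $G=(1-\sqrt\phi)F$. Since $(1-\sqrt\phi)^2\le1-\sqrt\phi\le1-\phi$, both $\norm{G}_2^2$ and $\ip{G}{F}$ are at most $1/(6A)$. Using $R*F=F$, we get
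$$
\ip{\sqrt\phi F}{R*(\sqrt\phi F)}=1-2\ip{G}{F}+\ip{G}{R*G}\ge1-\frac{2+A}{6A}\ge\frac12 .
$$
Square this inequality and sum it over an orthonormal family of such eigenvectors. The sum is at most the squared Hilbert--Schmidt norm of $F\mapsto\sqrt\phi\,(R*(\sqrt\phi F))$, which equals $4^{-p}\sum_{x,y}\phi(x)R(xy)^2\phi(y)=\ip{\phi}{R^2*\phi}$.
\end{proof}

\section{Empirical processes}

Assume $m\ge N$. Let $s_1,\dots,s_m$ be uniform points and let $\xi_1,\dots,\xi_m$ have density $\frac12e^{-|t|}$, all independent. Define a random element of $W$ and a random operator on $W$ by
$$
Z=\frac1m\sum_{i=1}^m\xi_iK_{s_i},\qquad\Sigma=\frac1m\sum_{i=1}^mK_{s_i}\otimes K_{s_i}.
$$
The law of $Z$ is symmetric and invariant under translations of the cube.

In the following inequality, the mean on the left is taken over the points as well as the multipliers.

\begin{lemma}[Poincar\'e inequality]\label{lem:poincare}
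Let $\Psi$ be a Lipschitz $C^1$ map from $W$ to a Euclidean space, and let $D$ be its derivative at $Z$. Then
$$
\E\norm{\Psi(Z)-\E\Psi(Z)}^2\le\frac4m\E\tr(D\Sigma D^*).
$$
\end{lemma}

\begin{proof}
Summing over coordinates, we may assume that $\Psi$ is real valued. The vector $Z_i=Z-\xi_iK_{s_i}/m$ does not depend on the pair $(s_i,\xi_i)$. So the Efron--Stein inequality \cite[Theorem~3.1]{BLM} gives
$$
\Var\Psi(Z)\le\sum_{i=1}^m\E\big(\Psi(Z)-\Psi(Z_i)\big)^2 .
$$
We now use the standard Hardy inequality for the exponential law (cf.\ \cite{BL}). If $v$ is Lipschitz and $v(0)=0$, then $\int_0^\infty v^2e^{-t}\,dt=2\int_0^\infty vv'e^{-t}\,dt$, and the Cauchy--Schwarz inequality yields $\int_0^\infty v^2e^{-t}\,dt\le4\int_0^\infty(v')^2e^{-t}\,dt$. Condition on $Z_i$ and $s_i$, and apply this on both half-lines to $v(t)=\Psi(Z_i+tK_{s_i}/m)-\Psi(Z_i)$. It bounds the $i$-th term by $4m^{-2}\E(DK_{s_i})^2$. Summing over $i$ completes the proof.
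\end{proof}

We will not need $\Sigma$ to be bounded in norm, but only on average over subspaces. For $u>0$ put
$$
\Phi(u)=u\big(3+\log_+(1/u)\big).
$$
This function is increasing and subadditive, and $\Phi(u)\le4u^{3/4}$ for $u\le1$.

\begin{lemma}[Empirical covariance]\label{lem:cov}
Let $0<u\le1$. Let $\Gamma$ be a random operator on $W$ with $0\preceq\Gamma\preceq I$, and let $Y\in[0,1]$ be a random variable. Both may depend on $\Sigma$ in an arbitrary way.
\begin{enumerate}
\item[(a)] If $\E\tr\Gamma\le uN$, then $\E\tr(\Gamma\Sigma)\le N\Phi(u)$.
\item[(b)] If $\E Y\le u$, then $\E(Y\norm{\Sigma})\le u\,(3+\log(N/u))$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:kernel}, the summands $X_i=K_{s_i}\otimes K_{s_i}/m$ satisfy $0\preceq X_i\preceq I$ and $\E X_i=I/m$. Hence $\E e^{X_i}\preceq(1+(e-1)/m)I$. Repeated use of the Golden--Thompson inequality, as in \cite{AW}, gives $\E\tr e^\Sigma\le Ne^{e-1}\le3eN$.

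For all real $y$ and $t$ we have $y\le t+e^{y-t-1}$. Therefore, for $t\ge0$,
$$
\E\tr(\Gamma\Sigma)\le tuN+3Ne^{-t},\qquad\E(Y\norm{\Sigma})\le tu+3Ne^{-t}.
$$
Choose $t=\log(1/u)$ in the first bound and $t=\log(N/u)$ in the second.
\end{proof}

\begin{lemma}[Pointwise bounds]\label{lem:tail}
Let $0<\delta\le1$ and $L=m\delta^2/N$. Then $\Prob\{|Z(x)|>\delta\}\le2e^{-L/8}$ for every $x$. If $L\ge6(p+1)$, then $\E\norm{Z}_\infty\le\delta$.
\end{lemma}

\begin{proof}
Let $t=\delta/(4N)$. By \eqref{eq:kernel},
$$
\E e^{\pm t\xi_iK_{s_i}(x)}=\E\frac{1}{1-t^2K_{s_i}(x)^2}\le1+2t^2N .
$$
Thus $\E e^{\pm tmZ(x)}\le e^{L/8}$, while $tm\delta=L/4$. Markov's inequality gives the first claim. Jensen's inequality gives $tm\E\norm{Z}_\infty\le\log(2^{p+1}e^{L/8})$, which is at most $L/4$ when $L\ge6(p+1)$.
\end{proof}

\section{Iterated truncation}\label{s:trunc}

A flat kernel allows us to replace the condition $L\ge6(p+1)$ with one that does not involve the dimension, at the cost of changing $Z$ outside of $W$.

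\begin{theorem}[Bounded representation]\label{thm:trunc}
Suppose $W$ has an $A$-flat kernel. Let $0<\delta\le1$, and assume that $L=m\delta^2/N\ge C\log(2A)$. Then there is a random function $h$ on the cube such that
$$
Ph=Z\qquad\text{and}\qquad\E\norm{h}_\infty\le6\delta .
$$
\end{theorem}

\subsection{The iteration}

Set
$$
\lambda=\log(eAN),\qquad k_*=\lceil\lambda\rceil,\qquad\kappa=\frac1{12A},
$$
and for $1\le k\le k_*$ let
$$
t_k=\min(k^2,k_*),\qquad\tau_k=\frac{\delta}{t_k},\qquad b_k=\frac{4N}{m(\kappa\tau_k)^2}=\frac{576A^2t_k^2}{L}.
$$
Note that $\sum_{k=1}^{k_*}\tau_k\le3\delta$.

Fix an odd $C^1$ function $\sigma:\R\to\R$ that vanishes on $[-\delta,\delta]$ and satisfies $0\le\sigma'\le1$ and $|t-\sigma(t)|\le2\delta$. The first truncation is
$$
h_0=Z-\sigma(Z),\qquad r_0=P\sigma(Z),
$$
so that $Z=Ph_0+r_0$. The later steps are implicit. Given $r_{k-1}\in W$, define $r_k\in W$ and $h_k$ by
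\begin{equation}\label{eq:step}
r_{k-1}=Ph_k+r_k,\qquad h_k=\tau_k\tanh\Big(\frac{r_k}{\kappa\tau_k}\Big),
\end{equation}
and put $\phi_k=(h_k/\tau_k)^2$. The function $\phi_k$ takes values in $[0,1]$ and is a soft indicator of the set where truncation occurs.

These objects are well defined. Indeed, the map $r\mapsto r+\tau_kP\tanh(r/(\kappa\tau_k))$ is the gradient of a smooth strongly convex function on $W$, so it is a diffeomorphism. The derivative of its inverse at $r_{k-1}$ is
$$
B_k=(I+\kappa^{-1}T_{1-\phi_k})^{-1}.
$$
Thus $r_k$ is a $C^1$ function of $Z$, with derivative
$$
D_k=B_k\cdots B_1T_{\sigma'(Z)},\qquad\norm{D_k}\le1 .
$$
This function is odd and commutes with translations of the cube. Consequently $\E r_k=0$, and $\rho_k\coloneqq\E\phi_k(x)$ does not depend on $x$.

We measure progress by
$$
a_k=\frac1N\E\tr(D_k\Sigma D_k^*).
$$
Clearly $a_k\le a_{k-1}$. Lemma~\ref{lem:poincare} and the inequality $|\tanh t|\le|t|$ give
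\begin{equation}\label{eq:size}
\E\norm{r_k}_2^2\le\frac{4N}{m}a_k,\qquad\rho_k\le b_ka_k\le b_ka_{k-1}.
\end{equation}

\subsection{Contraction of the Jacobian}

Let $\Pi_k$ be the spectral projection of $T_{1-\phi_k}$ for the interval $[0,1/(6A)]$. Its range contains the directions in which the $k$-th step may fail to contract.

\begin{lemma}[Few bad directions]\label{lem:bad}
If $\rho_k\le\rho$ for some $\rho\in(0,1]$, then
$$
\frac1N\E\rank\Pi_k\le4A\rho^2+8\rho\,\Big(\frac{b_k\,(3+\log(N/\rho))}{A^6\lambda^9}\Big)^{1/2}.
$$
\end{lemma}

\begin{proof}
Let $R$ be the flat kernel and let $Q$ denote convolution with $R^2$. Since $\E\phi_k$ is the constant $\rho_k$ and $\E\norm{\phi_k}_2^2\le\rho$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:split}
\E\ip{\phi_k}{Q\phi_k}=\rho_k^2\norm{R}_2^2+\E\ip{\phi_k}{Q(\phi_k-\rho_k)}\le AN\rho^2+\sqrt{\rho V},
\end{equation}
where $V=\E\norm{Q\phi_k-\E Q\phi_k}_2^2$.

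The derivative of $Q\phi_k$ with respect to $Z$ is $QGD_k$, where $G$ is multiplication by a function bounded pointwise by $2\sqrt{\phi_k}/(\kappa\tau_k)$. From the integral kernel of $QG$ we read off
$$
\norm{QGD_k}_{\mathrm{HS}}^2\le\norm{QG}_{\mathrm{HS}}^2\le\frac{4\norm{R}_4^4}{(\kappa\tau_k)^2}\norm{\phi_k}_1 .
$$
Apply Lemma~\ref{lem:poincare}, and then Lemma~\ref{lem:cov}(b) with $Y=\norm{\phi_k}_1$. This yields
$$
V\le\frac{4b_k}{N}\norm{R}_4^4\,\E\big(\norm{\phi_k}_1\norm{\Sigma}\big)\le\frac{4b_kN^2}{A^6\lambda^9}\,\rho\,\big(3+\log(N/\rho)\big).
$$
Substitute this into \eqref{eq:split} and use Lemma~\ref{lem:count}.
\end{proof}

\begin{lemma}[Geometric decay]\label{lem:decay}
For $0\le k\le k_*$ we have $a_k\le\alpha_k\coloneqq A^{-8}4^{-k}$.
\end{lemma}

\begin{proof}
Let $\eta\in(0,1/3)$ be a small absolute constant. The constants written as $C$ in this proof do not depend on $\eta$. Once $\eta$ is fixed, we take the constant in Theorem~\ref{thm:trunc} so large that
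$$
b_k\le\eta A^2t_k^2\qquad\text{and}\qquad\Phi(2e^{-L/8})\le A^{-8}.
$$
By Lemma~\ref{lem:tail}, $\E\tr D_0^2\le N\E\norm{\sigma'(Z)}_1\le2Ne^{-L/8}$. So Lemma~\ref{lem:cov}(a) gives $a_0\le\alpha_0$.

Now assume that $a_{k-1}\le\alpha_{k-1}=4\alpha_k$. By \eqref{eq:size}, we may use Lemma~\ref{lem:bad} with
$$
\rho=4\eta A^2t_k^2\alpha_k\le4\eta\,k^44^{-k}\le1 .
$$
We have $t_k\le2\lambda$ and $\log(1/\alpha_k)\le11\lambda$, hence $3+\log(N/\rho)\le C\lambda\log(1/\eta)$. The second term in Lemma~\ref{lem:bad} is therefore at most
$$
C\eta A^2\lambda^2\alpha_k\Big(\frac{\eta A^2\lambda^3\log(1/\eta)}{A^6\lambda^9}\Big)^{1/2}\le\frac{\eta\alpha_k}{\lambda}\eqqcolon u''.
$$
Since $t_k\le k^2$, the first term is at most $u'\coloneqq64\eta^2A^5k^8\alpha_k^2$. For small $\eta$ we have $u'+u''\le1$, and
\begin{align*}
\Phi(u')&\le4(u')^{3/4}\le C\eta^{3/2}A^{-1/4}k^62^{-k}\alpha_k\le\alpha_k/4,\\
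\Phi(u'')&\le C\eta\log(1/\eta)\,\alpha_k\le\alpha_k/4 .
\end{align*}

On the kernel of $\Pi_k$ we have $\kappa^{-1}T_{1-\phi_k}\succeq2I$. Hence $B_k^2\preceq\frac19I+\Pi_k$, and
$$
a_k\le\frac{a_{k-1}}9+\frac1N\E\tr(\Gamma\Sigma),\qquad\text{where }\Gamma=D_{k-1}^*\Pi_kD_{k-1}.
$$
Here $0\preceq\Gamma\preceq I$ and $\tr\Gamma\le\rank\Pi_k$. By Lemma~\ref{lem:cov}(a),
$$
a_k\le\tfrac49\alpha_k+\Phi(u'+u'')\le\big(\tfrac49+\tfrac12\big)\alpha_k\le\alpha_k ,
$$
which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trunc}]
Let $h=h_0+h_1+\dots+h_{k_*}+r_{k_*}$. By \eqref{eq:step} we have $Ph=Z$ and $\norm{h}_\infty\le5\delta+\norm{r_{k_*}}_\infty$. Lemma~\ref{lem:decay} gives $a_{k_*}\le1/N$. So \eqref{eq:nik} and \eqref{eq:size} yield $\E\norm{r_{k_*}}_\infty\le2\sqrt{N/m}\le\delta$.
\end{proof}

\section{Construction of flat kernels}

We return to $W=W^{\le d}$.

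\begin{proposition}[Low-degree polynomials have flat kernels]\label{prop:flat}
There is an absolute constant $c_0>0$ such that, whenever $\ell\le c_0p$, the space $W^{\le d}$ has an $A$-flat kernel with $A\le e^{C\ell}$.
\end{proposition}

Since $\ell\ge1$, a small choice of $c_0$ lets us assume that $p$ is large. We distinguish two ranges of $d$.

\subsection{Below the middle degree}

Suppose $d\le p/2-10\sqrt{p\log p}$. We show that $R=\sum_{|J|\le d}w_J$ is $1$-flat. Let $J_1,J_2,J_3$ be independent and uniform among the sets of size at most $d$. Then
$$
\norm{R}_4^4/N^3=\Prob\{|J_1\triangle J_2\triangle J_3|\le d\},
$$
and we must bound this by $\log^{-9}(eN)$.

First let $d\le\log^2p$. Each $J_i$ has size below $d$ with probability at most $d/(p-d+1)$, and two of them intersect with probability at most $d^2/p$. Outside these events the symmetric difference has size $3d$. So the probability in question is at most $Cd^2/p$, which suffices because $\log(eN)\le C\log^3p$.

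Now let $d>\log^2p$ and $\beta=d/p$. Consider the product law that includes each element with probability $\beta$. Since $d$ is a mode of $\mathrm{Bin}(p,\beta)$, this law gives each set of size at most $d$ a mass of at least $\beta^d(1-\beta)^{p-d}\ge1/((p+1)N)$. The symmetric difference of three independent sets with this law has size $\mathrm{Bin}(p,\beta')$, where
$$
\beta'-\beta=2\beta(1-\beta)(1-2\beta)\ge\beta(1-2\beta),\qquad\beta'\le3\beta .
$$
By Chernoff's inequality,
$$
\Prob\{|J_1\triangle J_2\triangle J_3|\le d\}\le(p+1)^3\exp\big(-d(1-2\beta)^2/6\big).
$$
The quantity $d(1-2\beta)^2$ is at least $\frac14\log^2p$ if $d\le p/4$, and at least $100\log p$ otherwise. So the right side is at most $p^{-13}$, which suffices because $\log(eN)\le p$.

\subsection{Near and above the middle degree}

Suppose $d>p/2-10\sqrt{p\log p}$. The previous kernel may now have too large a peak at the identity. We use the free Fourier coefficients to remove that peak.

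Let $Y\sim\mathrm{Bin}(p,1/2)$. We need the standard estimates
\begin{equation}\label{eq:binomial}
\Prob\{Y=y\}\ge\frac{e^{-4(y-p/2)^2/p}}{\sqrt{2p}}\quad(0\le y\le p),\qquad\E|Y-p/2|^{2k}\le(kp)^k .
\end{equation}
Let $\mathcal P_k$ be the space of functions on $\{0,\dots,p\}$ that are given by one polynomial of degree at most $k$ on the even integers and by another on the odd integers.

\begin{lemma}[A Remez-type inequality]\label{lem:remez}
There is an absolute constant $C_1$ such that, for integers $k$ with $\ell\le k\le p/324$ and for all $q\in\mathcal P_k$,
$$
\big(\E q(Y)^2\big)^{1/2}\le e^{C_1k}\,\E|q(Y)|\one_{\{Y>d\}}.
$$
\end{lemma}

\begin{proof}
Write $B=\E|q(Y)|\one_{\{Y>d\}}$ and $a=2\lceil\sqrt{p/k}\,\rceil$. Consider the first $(k+1)a$ integers that exceed $\max(d,p/2)$. They lie between $p/2$ and $p/2+9\sqrt{kp}\le p$. By \eqref{eq:binomial}, the sum of $|q|$ over them is at most $\sqrt{2p}\,e^{324k}B$.

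These integers split into $a$ progressions of length $k+1$ and step $a$, half of them even and half odd. So for each parity there is a progression $y_0,\dots,y_k$ with
$$
\sum_{i=0}^k|q(y_i)|\le\sqrt{2k}\,e^{324k}B .
$$
The $i$-th Lagrange polynomial for these nodes is bounded at $y$ by
$$
\frac{(|y-p/2|+9\sqrt{kp})^k}{a^k\,i!\,(k-i)!}\le e^k\Big(9+\frac{|y-p/2|}{\sqrt{kp}}\Big)^k,
$$
because $i!\,(k-i)!\ge(k/2e)^k$ and $ak\ge2\sqrt{kp}$. Interpolate $q$ on each parity class. Minkowski's inequality and \eqref{eq:binomial} then give $(\E q(Y)^2)^{1/2}\le\sqrt{2k}\,e^{325k}10^kB$.
\end{proof}

Take $k=\lceil\ell\rceil+1000$, so that $k\le1002\,\ell\le1002\,c_0p$. Put $\theta=N/2^p=\Prob\{Y\le d\}$. By \eqref{eq:binomial} and our assumption on $d$, we have $\theta\ge p^{-401}$. For $q\in\mathcal P_k$, Lemma~\ref{lem:remez} gives
$$
\big|\E q(Y)\one_{\{Y\le d\}}\big|\le\sqrt\theta\,e^{C_1k}\,\E|q(Y)|\one_{\{Y>d\}}.
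$$
By the Hahn--Banach theorem, there is a function $\psi$ on $\{0,\dots,p\}$ such that
$$
\psi=1\text{ on }[0,d],\qquad|\psi|\le\sqrt\theta\,e^{C_1k}\text{ on }(d,p],\qquad\E\psi(Y)q(Y)=0\text{ for all }q\in\mathcal P_k .
$$
Define
$$
R=\sum_{J\subset[p]}\psi(|J|)\,w_J,\qquad A=2e^{2C_1k}.
$$
Then $A\le e^{C\ell}$, $|\hat R_J|\le A$ and $\norm{R}_2^2=2^p\E\psi(Y)^2\le AN$. It remains to bound $\norm{R}_4$.

Suppose $x$ has $j$ negative coordinates. The average of $w_J(x)$ over the sets of size $y$ is a polynomial in $y$ of degree at most $j$ (a Krawtchouk polynomial). Hence $R(x)=0$ if $j\le k$. Since $w_J(-x)=(-1)^{|J|}w_J(x)$, the same holds if $j\ge p-k$. Each remaining layer of the cube has at least $\binom pk$ points, and $R$ is constant on layers. Therefore $\norm{R}_\infty^2\le2^p\norm{R}_2^2/\binom pk$, and
$$
\norm{R}_4^4\le\norm{R}_\infty^2\norm{R}_2^2\le\frac{A^2N^3}{\theta\binom pk}.
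$$
So $R$ is $A$-flat provided that $\binom pk\ge\theta^{-1}A^8\log^9(eAN)$. For large $p$ the right side is at most $p^{411}e^{16C_1k}$. On the other hand, $\binom pk\ge(p/k)^k$, and for small $c_0$ we have both
$$
(p/k)^{k/2}\ge e^{16C_1k}\qquad\text{and}\qquad(p/k)^{k/2}\ge(p/1000)^{500}\ge p^{411}.
$$
Proposition~\ref{prop:flat} is proved. \qed

\section{Proof of the upper bounds}

\begin{proposition}[Uniform deviation in $L^1$]\label{prop:dev}
Let $W=W^{\le d}$, or let $W$ be as in Theorem~\ref{thm:energy} and read $\ell=1$. Let $s_1,\dots,s_m$ be drawn independently from a density $f\le\Delta2^{-p}$, and fix a function $v$ on the cube with $|v|\le1$. If $\delta,\gamma\in(0,1)$ and $m\ge C\Delta\delta^{-2}N(\ell+\log(1/\gamma))$, then with probability at least $1-\gamma$,
$$
\Big|\frac1m\sum_{i=1}^mG(s_i)-\E G(s_1)\Big|\le\delta\norm{F}_1\qquad\text{for all }F\in W\text{ and }G\in\{vF,\,|F|\}.
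$$
\end{proposition}

\begin{proof}
Let $\mathcal B=\{F\in W:\norm{F}_1\le1\}$. With independent random signs $\varepsilon_i$, put
$$
\mathcal R_f(m)=\E\sup_{F\in\mathcal B}\sum_{i=1}^m\varepsilon_iF(s_i).
$$

First consider the uniform density. Since $\E|\xi_i|=1$, Jensen's inequality gives $\mathcal R_{\mathrm{unif}}(m)\le m\E\sup_{F\in\mathcal B}\ip{Z}{F}$. If $Ph=Z$, this supremum is at most $\norm{h}_\infty$. When $W=W^{\le d}$ and $\ell>c_0p$, take $h=Z$ and use Lemma~\ref{lem:tail}. In all other cases there is an $A$-flat kernel with $\log(2A)\le C\ell$, and we use Theorem~\ref{thm:trunc}. Either way, for every $\delta'\in(0,1]$,
\begin{equation}\label{eq:rad}
\mathcal R_{\mathrm{unif}}(m)\le\delta'm\qquad\text{whenever }m\ge C(\delta')^{-2}N\ell .
\end{equation}

For a general $f$, draw $m'=\lceil\Delta m\rceil$ uniform points and accept each point $x$ independently with probability $2^pf(x)/\Delta$. The number of accepted points is binomial with mean at least $m$, so it is at least $m$ with probability at least $1/2$. Given the accepted indices, the accepted points are independent with density $f$. Deleting terms does not increase a Rademacher average. Hence $\mathcal R_f(m)\le2\mathcal R_{\mathrm{unif}}(m')$. Using \eqref{eq:rad} with $\delta'=\delta/(200\Delta)$, we obtain $\mathcal R_f(m)\le\delta m/50$.

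Let $\Xi$ be the supremum of the left side of the claimed inequality over $F\in\mathcal B$ and both choices of $G$. Symmetrization and the contraction principle \cite[Theorem~4.12]{LT} give $\E\Xi\le8\mathcal R_f(m)/m\le\delta/4$. By \eqref{eq:nik}, the functions $G$ are bounded by $N$ and satisfy $\E G(s_1)^2\le\Delta N$. So Talagrand's concentration inequality, in Bousquet's form \cite[Theorem~12.5]{BLM}, shows that with probability at least $1-\gamma$,
$$
\Xi\le2\E\Xi+C'\sqrt{\frac{\Delta N\log(1/\gamma)}m}+\frac{C'N\log(1/\gamma)}m ,
$$
where $C'$ is absolute. This is at most $\delta$ under our assumption on $m$.
\end{proof}

Theorem~\ref{thm:energy} is the case $\Delta=1$, $G=|F|$ of this proposition.

\begin{proof}[Proof of Theorems~\ref{thm:one}(a) and~\ref{thm:two}(a)]
Consider first the two-sample statement. Put $v_i=f(s_i)/g(s_i)\in[\Delta^{-2},\Delta^2]$, and define a linear functional on $W^{\le d}$ by
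$$
\chi(F)=\frac1n\sum_{j=1}^nF(x_j)-\frac1m\sum_{i=1}^mv_iF(s_i).
$$
Both averages have mean $\sum_xf(x)F(x)$. Apply Proposition~\ref{prop:dev} with accuracy $\delta'=\delta/(4\Delta^5)$ and failure probability $\gamma/2$, to $X$ with $v=1$ and to $S$ with $v=\Delta^{-2}f/g$. With probability at least $1-\gamma$, all $F\in W^{\le d}$ satisfy
$$
|\chi(F)|\le2\Delta^2\delta'\norm{F}_1,\qquad\frac1m\sum_{i=1}^mv_i|F(s_i)|\ge\frac{\Delta^{-1}-\delta'}{\Delta^2}\norm{F}_1\ge\frac{\norm{F}_1}{2\Delta^3}.
$$
Thus $|\chi(F)|\le\frac\delta m\sum_iv_i|F(s_i)|$. By the Hahn--Banach theorem there are $u_i\in[-\delta,\delta]$ with $\chi(F)=\frac1m\sum_iu_iv_iF(s_i)$ for all $F\in W^{\le d}$. This says that the marginals match. The weights $(1+u_i)v_i/m$ are positive, and taking $F=1$ shows that they sum to $1$.

For the one-sample statement, take $g=f$ and replace the average over $X$ by its mean.
\end{proof}

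\section{Proof of the lower bounds}

The factor $N$ comes from the number of constraints. The factor $\ell$ arises because, above the middle degree, few directions are left in which a correction can be made. Indeed, if $\ell>1$ then $d>p/2$, and Hoeffding's inequality gives
\begin{equation}\label{eq:codim}
N\ge2^{p-1},\qquad\dim W^{>d}=2^p-N\le2^pe^{-(\ell-1)/2}.
\end{equation}

In this section $s_1,\dots,s_m$ are uniform, and $\omega(x)$ is the number of $i$ with $s_i=x$. We will twice use the following observation. Let $T$ be either $\{x:\omega(x)=0\}$ or $\{x:\omega(x)\ge t\}$ for a fixed $t$. The events $\{x\in T\}$ are pairwise negatively correlated, so $\Var|T|\le\E|T|$. Since $\ell\le p+1$, the number $2^pe^{-\ell/10}$ is large whenever $\ell$ is. So for all $\ell$ above an absolute constant, Chebyshev's inequality shows that
\begin{equation}\label{eq:many}
\Prob\{x\in T\}\ge e^{-\ell/10}\quad\text{implies}\quad\Prob\big\{|T|\ge2^{p-1}e^{-\ell/10}\big\}\ge0.9 .
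\end{equation}

\subsection{Unrestricted weights}

\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
Let $\ell_0$ be a large absolute constant and $c=1/(4\ell_0)$.

Suppose $\ell\le\ell_0$. Then $m+1\le2m\le N/2$. Condition on $S$ and on $x_1,\dots,x_{n-1}$. If the marginals can be matched, then $K_{x_n}$ lies in the span $V$ of $K_{s_1},\dots,K_{s_m}$ and $\sum_{j<n}K_{x_j}$. Writing $P_V$ for the orthogonal projection onto $V$, we get from \eqref{eq:kernel} that
$$
N\,\Prob\{K_{x_n}\in V\}\le\E\norm{P_VK_{x_n}}_2^2=\dim V\le N/2 .
$$

Suppose $\ell>\ell_0$, and let $T=\{x:\omega(x)=0\}$. Then $\Prob\{x\in T\}=(1-2^{-p})^m\ge e^{-2c\ell}\ge e^{-\ell/10}$. Condition on a sample $S$ for which the event in \eqref{eq:many} holds. Since $n\ge2^{p-1}$, the sample $X$ misses $T$ with probability at most $e^{-|T|/2}\le0.1$.

Otherwise, condition on the indices $j$ with $x_j\in T$, and on all points of $X$ except the last one in $T$. That point, call it $x$, is uniform on $T$. A function supported on $S$ vanishes on $T$. So if the marginals can be matched, then $\sum_j\one_{x_j}$ agrees on $T$ with an element of $W^{>d}$. This places $\one_x$ in a fixed subspace of $\R^T$ of dimension at most $2^p-N+1$, which contains at most that many coordinate vectors. By \eqref{eq:codim}, the conditional probability of this is at most $(2^p-N+1)/|T|\le0.1$. In total, matching is possible with probability at most $0.3$.
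\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
Hypercontractivity gives $\norm{F}_2\le e^d\norm{F}_1$ on $W^{\le d}$ \cite[Theorem~9.22]{OD}. On the event of Proposition~\ref{prop:dev} with $\delta=1/2$, we therefore have
$$
\Big(\frac1m\sum_iF(s_i)^2\Big)^{1/2}\ge\frac1m\sum_i|F(s_i)|\ge\frac{\norm{F}_1}2\ge\frac{\norm{F}_2}{2e^d}\qquad\text{for all }F\in W^{\le d},
$$
so $S$ is well conditioned. Conversely, if $S$ is well conditioned then $M$ has rank $N$, and every dataset can be matched with real weights. Now apply Theorem~\ref{thm:two}(b).
\end{proof}

\subsection{Nearly uniform weights}

\begin{proof}[Proof of Theorem~\ref{thm:one}(b)]
\emph{Case 1: $m\le N/(100\delta^2)$.} Put $N'=N-1$ and $F=\frac1m\sum_i(K_{s_i}-1)$. This polynomial has mean zero. So if correcting weights exist, then $\sum_i(1+u_i)F(s_i)=0$, and
\begin{equation}\label{eq:test}
\norm{F}_2^2=\frac1m\sum_iF(s_i)\le\delta\Big(\frac1m\sum_iF(s_i)^2\Big)^{1/2}.
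\end{equation}
The variables $K_{s_i}(s_j)-1$ with $i<j$ are uncorrelated, with mean zero and variance $N'$. It follows that
$$
\E\norm{F}_2^2=\frac{N'}m,\qquad\Var\norm{F}_2^2\le\frac{2N'}{m^2},\qquad\E F(s_i)^2\le\frac{N'(N'+m)}{m^2}.
$$
By the inequalities of Chebyshev and Markov, with probability at least $1-8/N'-0.1\ge0.8$ we have
$$
\norm{F}_2^2\ge\frac{N'}{2m}\qquad\text{and}\qquad\frac1m\sum_iF(s_i)^2\le\frac{10N'(N'+m)}{m^2}.
$$
Then \eqref{eq:test} gives $N'\le40\delta^2(N'+m)\le0.4N'+0.4N$, which is false for $N\ge100$.

\smallskip
\emph{Case 2: $N/(100\delta^2)<m\le c\,\delta^{-2}N\ell$.} Here $\ell>1/(100c)$, so both $\ell$ and $p$ are large if $c$ is small. Set
$$
\nu=m/2^p\ge\tfrac12,\qquad z=\max(1,4\delta\sqrt\nu),\qquad T=\{x:\omega(x)\ge\nu+z\sqrt\nu\}.
$$
Note that $z^2\le1+16c\ell$.

We first show that $T$ is large. Slud's inequality \cite{Slud} states that, for $\beta\le1/4$ and integers $k$ with $m\beta\le k\le m$,
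$$
\Prob\{\mathrm{Bin}(m,\beta)\ge k\}\ge\Prob\Big\{\mathcal N(0,1)\ge\frac{k-m\beta}{\sqrt{m\beta(1-\beta)}}\Big\}.
$$
Use it with $\beta=2^{-p}$ and $k=\lceil\nu+z\sqrt\nu\,\rceil\le\nu(3+2z)\le m$. This gives
$$
\Prob\{x\in T\}\ge\Prob\{\mathcal N(0,1)\ge3z\}\ge e^{-9z^2}\ge e^{-\ell/10}.
$$
So by \eqref{eq:many}, with probability at least $0.9$,
\begin{equation}\label{eq:Tlarge}
\norm{\one_T}_1\ge\tfrac12e^{-\ell/10}.
\end{equation}

The law of $T$ is invariant under all permutations of the cube. Hence all nonconstant Fourier coefficients of $\one_T$ have the same second moment, which is at most $1/(2^p-1)$. Let $\one_T^{>d}$ be the projection of $\one_T$ onto $W^{>d}$. By \eqref{eq:codim}, $\E\norm{\one_T^{>d}}_2^2\le2e^{-(\ell-1)/2}$. Also $\E\norm{\omega-\nu}_2^2\le\nu$. Thus, with probability at least $0.8$,
\begin{equation}\label{eq:Tflat}
\norm{\one_T^{>d}}_2\le6e^{-\ell/4}\qquad\text{and}\qquad\norm{\omega-\nu}_2\le\sqrt{10\nu}.
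\end{equation}

Suppose that \eqref{eq:Tlarge} and \eqref{eq:Tflat} hold and that correcting weights exist. Then $H=\sum_i(1+u_i)\one_{s_i}$ satisfies $H-\nu\in W^{>d}$ and $|H-\omega|\le\delta\omega$. Since $\delta\le1/10$ and $\delta\nu\le z\sqrt\nu/4$, we get
$$
H-\nu\ge\tfrac12z\sqrt\nu\ \text{ on }T,\qquad\norm{H-\nu}_2\le(1+\delta)\norm{\omega-\nu}_2+\delta\nu\le4z\sqrt\nu .
$$
Therefore
$$
\tfrac14z\sqrt\nu\,e^{-\ell/10}\le\ip{H-\nu}{\one_T}=\ip{H-\nu}{\one_T^{>d}}\le24z\sqrt\nu\,e^{-\ell/4},
$$
which is false for large $\ell$. So with probability at least $0.7$ there are no correcting weights.
\end{proof}

\begin{remark}[The energy condition]\label{rem:energy}
Let $\Lambda$ consist of all subsets of $[a]$ together with $N-2^a$ further singletons. The triangle inequality in $L^4$ bounds its energy by $C(2^{3a}+N^2)$. Fix $0<b<3$, and let $2^a$ be of order $c'N/\log^{b/3}N$ with a small constant $c'$. For large $N$ the energy is then at most $N^3/\log^b(eN)$. But $W$ contains the indicators of $2^a$ disjoint subcubes, and a discretizing sample must meet all of them. By the coupon collector bound, this takes on the order of $a2^a\asymp N\log^{1-b/3}N$ points. So the best exponent in Theorem~\ref{thm:energy} lies between $3$ and $9$. We have not determined it.
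\end{remark}

\end{document}
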